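\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Hoeffding's inequality for all functions at once]{A sharp Hoeffding inequality for all functions of a uniformly ergodic diffusion at once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
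Choi and Li proved a Hoeffding inequality for the time average of one bounded function of a uniformly ergodic one-dimensional diffusion. We show that the supremum over all functions with values in $[0,1]$ can be taken inside the probability, from every initial state and with optimal exponents. In particular, the total variation distance between the occupation measure and the stationary law satisfies an inequality of Dvoretzky--Kiefer--Wolfowitz--Massart type. An arbitrary class of such functions obeys a finite-time bound with its exact large deviation rate and no entropy term. A self-normalized version holds simultaneously for all square-integrable functions, which addresses the question of unbounded functions raised by Choi and Li. The proofs compare the local time at a fixed time with a Gaussian field whose covariance is half the deviation kernel. The Jacobi diffusion and an Ornstein--Uhlenbeck process on a finite interval serve as examples.
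\end{abstract}
\maketitle

\section{Introduction and main results}

The inequality of \cite{H63} was carried over to uniformly ergodic Markov chains by \cite{GO02}, and to uniformly ergodic diffusions by \cite{CL19}. The main theorem of the latter paper states that, for a bounded $f$, any initial state $x$ and $t>2\|f\|\|Q^\sharp\|/\varepsilon$,
\begin{equation}\label{eq:CL}
\PP_x\Big(\frac1t\int_0^tf(X_s)\,ds-\pi(f)\ge\varepsilon\Big)\le\exp\Big\{-\frac{2(t\varepsilon-2\|f\|\|Q^\sharp\|)^2}{(t+1)\|f\|^2(2\|Q^\sharp\|+1)^2}\Big\}.
\end{equation}
Here $\pi$ is the stationary law, $Q^\sharp f=\int_0^\infty(P^tf-\pi(f))\,dt$ is the deviation kernel, and $\|\cdot\|$ denotes the supremum norm and the operator norm it induces. Unbounded $f$ is left there as an open problem.

A single function is by now well understood. \cite{LL21} extended \eqref{eq:CL} to general Markov processes. For a stationary reversible process, \cite{Wu00} gave a bound with the exact large deviation rate. For $f$ with values in $[0,1]$ it implies the bound $e^{-\lambda_1t\varepsilon^2}$, where $\lambda_1$ is the spectral gap; see \cite{GLWY09} and \cite{LLZ24}. Bernstein inequalities are due to \cite{Lez01}, \cite{GGW14} and \cite{Zhu26}. The last two papers admit a fixed unbounded $f$ under a functional inequality or a Lyapunov condition, when the initial law has a density.

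Less is known for classes of functions. \cite{VZ05} discovered that Donsker theorems for scalar diffusions need no entropy condition beyond the existence of the Gaussian limit, but their result is asymptotic. The finite-time bounds of \cite{AS21} and \cite{HS26} use chaining, so they contain the complexity of the class and unspecified constants. \cite{BHK07} obtained finite-time bounds with the exact rate for Markov chains confined to a finite set, with an error that grows with the size of the set. Bounded difference inequalities such as those of \cite{Pau15} control a supremum around its mean, with a multiple of the mixing time in place of the true exponent.

In this paper we keep the hypothesis of \eqref{eq:CL} and prove bounds that hold for all functions at once, with explicit constants and optimal exponents. Instead of martingales we use an isomorphism theorem in the tradition of \cite{Dyn84} and \cite{EKMRS00}. The idea of transferring Gaussian concentration to local times in this way is familiar from the work of \cite{DLP12} on cover times, where the process is stopped at an inverse local time. The work here is to do so at a deterministic time and from every initial state without losing anything in the exponent.

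We first set up notation. Let $X$ be a regular diffusion on an interval with endpoints $l<u$ and generator
$$\mathcal A=\mu(x)\frac{d}{dx}+\frac12\sigma^2(x)\frac{d^2}{dx^2},$$
instantaneously reflected at any accessible endpoint. Throughout, $X$ is uniformly ergodic, meaning that $\sup_x\|P^t(x,\cdot)-\pi\|_{TV}$ decays exponentially, where $\|\nu-\pi\|_{TV}=\sup_A|\nu(A)-\pi(A)|$. In particular $\|Q^\sharp\|<\infty$. Let $F$ be the distribution function of $\pi$, and normalize the scale function $S$ so that $\mathcal A=\frac{d}{d\pi}\frac{d}{dS}$. The process is reversible, with Dirichlet form
$$\cE(h,k)=\int\frac{dh}{dS}\frac{dk}{dS}\,dS,\qquad\cE(h)=\cE(h,h).$$
Its domain $\cD$ consists of the locally absolutely continuous $h\in L^2(\pi)$ with $\cE(h)<\infty$. The occupation measure $L_t$ has a density:
$$L_t(f):=\frac1t\int_0^tf(X_s)\,ds=\frac1t\,\pi(f\ell_t),$$
where the local time $\ell_t$ is almost surely a bounded function. For these standard facts see \citet[Chapter II]{BS02} and \citet[Section 2.2.3]{CF12}.

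We write $\|\cdot\|_p$ for the norm of $L^p(\pi)$ and $\sd_\nu(f)$ for the standard deviation of $f$ under $\nu$. For a standard normal $\xi$ and $r\ge0$, let $\erfc(r)=\PP(\xi^2\ge2r^2)\le e^{-r^2}$. With $\tau_y$ the hitting time of $y$, the average hitting time is
$$t_{av}=\iint\EE_x[\tau_y]\,\pi(dx)\pi(dy).$$

\begin{proposition}\label{prop:tav}
The spectrum of $-\mathcal A$ consists of eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ and the simple eigenvalue $0$. Moreover,
$$t_{av}=\int F(1-F)\,dS=\sum_{i\ge1}\frac1{\lambda_i}\le2\|Q^\sharp\|,\qquad\frac1{\lambda_1}\le\|Q^\sharp\|.$$
\end{proposition}

The equalities are the eigentime identity of \cite{CM15}. We include a short proof that covers our boundary conditions.

Let $\cG$ be any nonempty class of measurable functions with values in $[0,1]$. With $\inf\emptyset=\infty$, put
\begin{align*}
D_t(\cG)&=\sup_{f\in\cG}\big(L_t(f)-\pi(f)\big),\\
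J_\cG(\varepsilon)&=\inf\big\{\cE(h):h\in\cD,\ \|h\|_2=1,\ \pi(fh^2)-\pi(f)\ge\varepsilon\text{ for some }f\in\cG\big\}.
\end{align*}
For the largest such class, $D_t(\cG)=\|L_t-\pi\|_{TV}$. Let $e_i$ be orthonormal eigenfunctions for the $\lambda_i$, let $\xi_i$ be independent standard normal variables, and set
\begin{equation}\label{eq:eta}
\eta=\sum_{i\ge1}\frac{\xi_ie_i}{\sqrt{2\lambda_i}}\in L^2(\pi),\qquad\mathbb G_f=2\pi(f\eta).
\end{equation}
The process $\mathbb G$ has covariance $2\pi(fQ^\sharp g)$, so it is the Gaussian limit of $\sqrt t(L_t-\pi)$. Both $D_t(\cG)$ and $\sup_\cG\mathbb G_f$ are measurable, being Lipschitz functions of $\ell_t$ and $\eta$ in $L^1(\pi)$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $X$ be a uniformly ergodic diffusion, $x$ any state and $t>0$.
\begin{enumerate}
\item For $0<\varepsilon<1$,
\begin{align}
\PP_\pi\big(\|L_t-\pi\|_{TV}\ge\varepsilon\big)&\le2e^{-t\varepsilon^2/t_{av}},\label{eq:tvpi}\\
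\PP_x\big(\|L_t-\pi\|_{TV}\ge\varepsilon\big)&\le\frac{2e^{4\varepsilon}}{(1-\varepsilon)^2}\,e^{-t\varepsilon^2/t_{av}}.\label{eq:tvx}
\end{align}
Neither exponent can be multiplied by a universal constant greater than $1$, even for a single set and with the prefactor enlarged by a constant.
\item For every class $\cG$ and $\varepsilon>0$, we have $J_\cG(\varepsilon)\ge\lambda_1\varepsilon^2$ and
\begin{equation}\label{eq:rate}
\PP_x\Big(D_t(\cG)>\varepsilon+8\sqrt{t_{av}/t}\Big)\le\erfc\sqrt{tJ_\cG(\varepsilon)}\le e^{-tJ_\cG(\varepsilon)}.
\end{equation}
\item For every class $\cG$, $v\ge0$ and $y>1$,
\begin{equation}\label{eq:gauss}
\PP_x\Big(tD_t(\cG)>v\sqrt{t+2yt_{av}}+4yt_{av}\Big)\le\frac{y}{y-1}\Big\{\PP\Big(\sup_{f\in\cG}\mathbb G_f>v\Big)+3e^{-y}\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{rk}[On sharpness]
Inequality \eqref{eq:tvpi} has the form of the inequality of \cite{Mas90}, with all Borel sets in place of half-lines. Nothing of the kind holds for a discrete sample from $\pi$, whose empirical measure is at total variation distance $1$ from $\pi$.

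Parts (2) and (3) are asymptotically exact for each individual diffusion and class. In \eqref{eq:rate}, $e^{-tJ_\cG(\varepsilon)}$ is the bound of \cite{Wu00} for the worst single member of $\cG$ under stationarity. By the Donsker--Varadhan lower bound, its rate is exact at every continuity point of $J_\cG$. Thus the supremum and the arbitrary initial state together cost only the term $8\sqrt{t_{av}/t}$. In \eqref{eq:gauss}, if $t,y\to\infty$ with $y=o(\sqrt t)$, the threshold is $(v+o(1))\sqrt t$ and the bound tends to the tail probability of the Gaussian limit itself.
\end{rk}

\begin{rk}[Comparison with \eqref{eq:CL}]
Let $\|f\|=1$ and apply part (2) to $(1+f)/2$. By Proposition \ref{prop:tav}, the resulting rate of decay in $t$ is at least
$$\frac{\lambda_1\varepsilon^2}4\ge\frac{\varepsilon^2}{4\|Q^\sharp\|}\ge\frac{2\varepsilon^2}{(2\|Q^\sharp\|+1)^2},$$
and the last quantity is the rate in \eqref{eq:CL}. In their examples, Choi and Li replace $\|Q^\sharp\|$ by its upper bound $2t_{av}$. For one indicator function this gives an exponent below $2t\varepsilon^2/(4t_{av}+1)^2$. The exponent in \eqref{eq:tvx} is at least eight times as large and covers all sets. For a single function and small $t\varepsilon^2/t_{av}$, our prefactor and additive term can leave the earlier bounds numerically smaller.
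\end{rk}

Part (2) follows from a structural statement about the local time, which also removes the boundedness assumption on $f$.

\begin{theorem}\label{thm:unb}
Let $X$ be a uniformly ergodic diffusion, $x$ any state, $t>0$ and $r\ge0$. With $\PP_x$-probability at least $1-\erfc(r)\ge1-e^{-r^2}$, there exists $h\in\cD$ such that
\begin{equation}\label{eq:dec}
\cE(h)\le r^2\qquad\text{and}\qquad\big\|\sqrt{\ell_t}-h\big\|_2\le4\sqrt{t_{av}}.
\end{equation}
Put $\delta=(4\sqrt{t_{av}}+r/\sqrt{\lambda_1})/\sqrt t$ and suppose $\delta<1$. On the same event, $\|L_t-\pi\|_{TV}\le\delta$ and
\begin{align}
|L_t(f)-\pi(f)|&\le\frac{\delta}{\sqrt{1-\delta^2}}\big(\sd_\pi(f)+\sd_{L_t}(f)\big)&&\text{for all }f\in L^2(\pi),\label{eq:self}\\
\pi(f)-L_t(f)&\le2\delta\sd_\pi(f)+\delta^2\pi(f)&&\text{for all }0\le f\in L^2(\pi).\label{eq:one}
\end{align}
\end{theorem}

In \eqref{eq:self}, the stationary and empirical standard deviations take the place of the supremum norm, while the confidence level remains Gaussian. The event does not depend on $f$, so $f$ may be chosen after the path has been observed.

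We now revisit the two examples of \cite{CL19}, where their uniform ergodicity and eigenvalues are recorded. The first is the Jacobi process, with generator
$$(a-bx)\frac d{dx}+\frac{\sigma^2}2x(1-x)\frac{d^2}{dx^2},\qquad 0<x<1,$$
where $b>a>0$ and $\sigma\ne0$. We obtain a single confidence band for the occupation times of all regions.

\begin{corollary}\label{cor:J}
For the Jacobi process, \eqref{eq:tvpi} and \eqref{eq:tvx} hold with
$$t_{av}=\frac2{\sigma^2}\sum_{i\ge1}\frac1{i(i-1+2b/\sigma^2)}.$$
Moreover, for all $x$ and $t,\varepsilon>0$,
$$\PP_x\Big(\sup_A\Big|\frac1t\int_0^t\1_A(X_s)\,ds-\pi(A)\Big|>\varepsilon+4\sqrt{t_{av}/t}\Big)\le e^{-bt\varepsilon^2}.$$
\end{corollary}

The second example is the Ornstein--Uhlenbeck process on $(-\pi/2,\pi/2)$, with $\mu(x)=-\frac12\tan x$ and $\sigma^2(x)=1$. Its stationary density is $\frac12\cos x$. We consider the functions $f_p(x)=\big(\frac{1+\sin x}2\big)^{-p}$, which are unbounded for $p>0$.

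\begin{corollary}\label{cor:O}
For this process, \eqref{eq:tvpi} and \eqref{eq:tvx} hold with $t_{av}=2$. Let $r\ge0$ and $\delta=(4\sqrt2+r)/\sqrt t<1$. With $\PP_x$-probability at least $1-e^{-r^2}$, simultaneously for all $p<1/2$,
$$\Big|\frac1t\int_0^tf_p(X_s)\,ds-\frac1{1-p}\Big|\le\frac\delta{\sqrt{1-\delta^2}}\Big(\frac{|p|}{(1-p)\sqrt{1-2p}}+\sd_{L_t}(f_p)\Big).$$
\end{corollary}

For instance, take $\varepsilon=0.05$ in this example. The bound \eqref{eq:tvx}, which covers all sets, is below $0.05$ once $t\ge3200$. The bound \eqref{eq:CL} with $\|Q^\sharp\|$ replaced by $2t_{av}$ requires $t>48000$ for one set.

All proofs are in Section \ref{sec:proofs}. After Proposition \ref{prop:tav} we establish two comparison results for local times. We then deduce Theorem \ref{thm:unb}, Theorem \ref{thm:main} and the corollaries, in that order.

\section{Proof of the main results}\label{sec:proofs}

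\subsection{Proof of Proposition \ref{prop:tav}}
For $x<y$ we have the classical formulas
\begin{equation}\label{eq:hit}
\EE_x[\tau_y]=\int_x^yF\,dS,\qquad\EE_y[\tau_x]=\int_x^y(1-F)\,dS.
\end{equation}
Adding them and integrating gives
\begin{equation}\label{eq:tav}
t_{av}=\frac12\iint|S(x)-S(y)|\,\pi(dx)\pi(dy)=\int F(1-F)\,dS.
\end{equation}
Let $x_*$ be the median of $\pi$, $f=\1_{(l,x_*)}-\1_{(x_*,u)}$ and $\hat f=Q^\sharp f$. Stopping the martingale $\hat f(X_t)+\int_0^tf(X_s)\,ds$ at $\tau_{x_*}$ shows that, for $x<x_*<y$,
$$\EE_x[\tau_{x_*}]+\EE_y[\tau_{x_*}]=\hat f(x)-\hat f(y)\le2\|Q^\sharp\|.$$
Letting $x\downarrow l$ and $y\uparrow u$ gives $t_{av}\le\int\min(F,1-F)\,dS\le2\|Q^\sharp\|$.

In particular, $\int_l^zF\,dS$ and $\int_z^u(1-F)\,dS$ are finite and continuous in $z\in(l,u)$. The first increases from $0$ and the second decreases to $0$. Hence they take a common value $H$ at some interior point $o$. We fix this point and normalize $S(o)=0$. By \eqref{eq:tav}, $t_{av}\ge(1-F(o))H+F(o)H=H$. Together with \eqref{eq:hit} and Fubini's theorem, this yields
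\begin{equation}\label{eq:H}
\sup_x\EE_x[\tau_o]=\pi(S_+)=\pi(S_-)=H\le t_{av}.
\end{equation}

Any function of finite energy that vanishes at $o$ satisfies $h^2\le\cE(h)|S|$, and so lies in $L^2(\pi)$. Hence $h\mapsto dh/dS$ is an isometry from $\cD_o=\{h\in\cD:h(o)=0\}$, with inner product $\cE$, onto $L^2(dS)$. For any orthonormal basis $(\varphi_i)$ of $\cD_o$, Parseval's identity gives
\begin{equation}\label{eq:pars}
\sum_i(\varphi_i(x)-\varphi_i(y))^2=|S(x)-S(y)|.
\end{equation}
By \eqref{eq:tav}, $\sum_i\sd_\pi(\varphi_i)^2=t_{av}$. So $h\mapsto h-\pi(h)$ is a Hilbert--Schmidt map from $\cD_o$ to $L^2(\pi)$, and the spectrum is discrete. Only constants have zero energy. We may therefore take $\varphi_i=(e_i-e_i(o))/\sqrt{\lambda_i}$, which gives $\sum_i1/\lambda_i=t_{av}$.

Finally, $Q^\sharp$ is symmetric, so its norms on $L^\infty(\pi)$ and $L^1(\pi)$ are both at most $\|Q^\sharp\|$. By interpolation, so is its norm $1/\lambda_1$ on $L^2(\pi)$.\qed

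\subsection{Comparison of the local time with a Gaussian field}
Both theorems are invariant under a linear change of time. We therefore assume $t_{av}=1$ from now on, except in the proof of optimality and in the corollaries. Gaussian variables are always taken independent of $X$.

With the last choice of $(\varphi_i)$, let $\beta=2^{-1/2}\sum_i\xi_i\varphi_i$. The series converges in $L^2(\pi)$, almost surely and in mean square. By \eqref{eq:pars}, $\beta$ has the law of $2^{-1/2}B_{S(\cdot)}$ for a two-sided Brownian motion $B$. The field in \eqref{eq:eta} is $\eta=\beta-\pi(\beta)$. With $W=\|\eta\|_2^2$,
\begin{equation}\label{eq:means}
\EE W=\tfrac12,\qquad\EE\|\beta\|_2^2=H\le1,\qquad\EE\|\beta\1_{(o,u)}\|_2^2=\tfrac H2\le\tfrac12.
\end{equation}
On $\{W<T\}$ we define
$$\psi_T=\eta+\sqrt{T-W},\qquad\text{so that }\|\psi_T\|_2^2=T\text{ and }\sd_\pi(\psi_T)^2=W.$$
Let $L^1_+$ be the set of nonnegative elements of $L^1(\pi)$.

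\begin{proposition}\label{prop:iso}
Let $(\nu,\zeta)$ be either $(\pi,\eta)$ or $(\delta_o,\beta)$, and put $m=\pi(\zeta)$. For every $T>0$ and every bounded Borel function $G$ on $L^1_+$,
\begin{equation}\label{eq:iso}
\EE_\nu\Big[G\big(\zeta^2+\ell_{T-\|\zeta\|_2^2}\big);\|\zeta\|_2^2<T\Big]=\EE\Big[\sgn\big(\sqrt{T-W}-m\big)G(\psi_T^2);W<T\Big].
\end{equation}
In particular, for every Borel set $\cB\subset L^1_+$,
\begin{equation}\label{eq:dom}
\PP_\nu\Big(\|\zeta\|_2^2<T,\ \zeta^2+\ell_{T-\|\zeta\|_2^2}\in\cB\Big)\le\PP\big(W<T,\ \psi_T^2\in\cB\big).
\end{equation}
\end{proposition}

The proof starts from the time-integrated formula \eqref{eq:int} below. On a finite graph, that formula is a limiting case of the Ward identity of \citet[Lemma 2.1]{BHS21}, with the indicator of a half-space as weight. We prove it directly and then fix the total mass.

\begin{proof}
Let $V$ be bounded and measurable with $\inf V>0$. Then $\cD$ is a Hilbert space under $\cE_V(h,k)=\cE(h,k)+\pi(Vhk)$. The functional $\nu$ is continuous on it, because $|h(o)-\pi(h)|^2\le\cE(h)\pi(|S|)$. By the Feynman--Kac formula, the continuous function
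$$U(x)=\int_0^\infty\EE_x\big[e^{-\pi(V\ell_t)}\big]\,dt$$
belongs to $\cD$ and satisfies $\cE_V(U,h)=\pi(h)$ for all $h\in\cD$.

Let $k$ minimize $\cE_V(k,k)$ subject to $\nu(k)=1$, and let $K>0$ be the minimum. Then $\cE_V(k,h)=0$ whenever $\nu(h)=0$. Taking $h=U-\nu(U)k$ gives
\begin{equation}\label{eq:k}
\pi(k)=K\nu(U).
\end{equation}

Put $\tilde\varphi_i=\varphi_i-\nu(\varphi_i)$ and $k_i=\cE(k,\varphi_i)$. Then $\zeta=2^{-1/2}\sum\xi_i\tilde\varphi_i$, $k-1=\sum k_i\tilde\varphi_i$ and $\sum k_i^2=\cE(k)$. For $s>0$, the shift $\xi_i\mapsto\xi_i+\sqrt2sk_i$ turns $\zeta+s$ into $\zeta+sk$. By the Cameron--Martin formula it introduces the factor $\exp\{-\sqrt2s\sum k_i\xi_i-s^2\cE(k)\}$. Since $\cE_V(k,\tilde\varphi_i)=0$,
\begin{align*}
&\pi\big(V(\zeta+sk)^2\big)+\sqrt2s\sum_ik_i\xi_i+s^2\cE(k)\\
&\qquad=\pi(V\zeta^2)+\sqrt2s\sum_i\xi_i\cE_V(k,\tilde\varphi_i)+s^2K=\pi(V\zeta^2)+s^2K.
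\end{align*}
Using also the symmetry of $\zeta$, we obtain
$$\EE\big[(m+s)e^{-\pi(V(\zeta+s)^2)}\big]=e^{-s^2K}\EE\big[(m+s\pi(k))e^{-\pi(V\zeta^2)}\big]=s\pi(k)e^{-s^2K}\EE\big[e^{-\pi(V\zeta^2)}\big].$$
Integrating over $s>0$ and using \eqref{eq:k} gives
\begin{equation}\label{eq:int}
\int_0^\infty\EE_\nu\big[e^{-\pi(V(\zeta^2+\ell_t))}\big]\,dt=2\int_0^\infty\EE\big[(m+s)e^{-\pi(V(\zeta+s)^2)}\big]\,ds.
\end{equation}

On the right, put $z=m+s$, so that $\zeta+s=\eta+z$ and $z$ ranges over $(m,\infty)$. Fubini's theorem applies because $\pi(V(\eta+z)^2)\ge z^2\inf V$. Applying the symmetry $(\xi,z)\mapsto(-\xi,-z)$ to the part where $z<0$, we see that the right side equals
$$2\int_0^\infty z\,\EE\big[\sgn(z-m)e^{-\pi(V(\eta+z)^2)}\big]\,dz.$$
Substitute $T=z^2+W$ here, and $T=t+\|\zeta\|_2^2$ on the left of \eqref{eq:int}. This shows that for $G(Y)=e^{-\pi(VY)}$ the two sides of \eqref{eq:iso} have the same integral over $T>0$.

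On both sides of \eqref{eq:iso}, the argument of $G$ has $\pi$-integral exactly $T$. Fix a bounded $V\ge0$ and apply the preceding conclusion to $V+\alpha$ for each $\alpha>0$. It follows that for $G(Y)=e^{-\pi(VY)}$ the two sides have the same Laplace transform in $T$.

Both sides are continuous in $T$ by dominated convergence. Indeed, the integrands can jump only at $T=W$ or $T=W+m^2=\|\zeta\|_2^2$, and these variables have no atoms. So \eqref{eq:iso} holds for these $G$ and every $T$. These functions $G$ are closed under products, include the constant $1$, and generate the Borel $\sigma$-field of the separable space $L^1_+$. The monotone class theorem completes the proof.
\end{proof}

We next pass to an arbitrary initial state $x$. Reflecting the interval if necessary, we assume $x\ge o$ whenever the next proposition is used. Let $\gamma_1,\gamma_2$ be copies of $\beta\1_{(o,u)}$, independent of each other and of $\eta$. Put
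$$\gamma=(\gamma_1,\gamma_2),\qquad\Xi=(\gamma_1,\gamma_2,\eta)\in L^2(\pi;\mathbb R^3).$$

The first Ray--Knight theorem, in the form given by \citet[Section 2.6]{MR06}, says the following. Let $\Lambda$ be the occupation density of a Brownian motion started at $z_0\ge0$ and stopped on hitting $0$, and let $\mathbf B$ be an independent planar Brownian motion started at the origin. Then $(\Lambda(z)+|\mathbf B_{(z-z_0)_+}|^2)_{z\ge0}$ has the law of $(|\mathbf B_z|^2)_{z\ge0}$.

The process $S(X)$ is a time change of Brownian motion, and in our normalization $\ell_{\tau_o}=\frac12\Lambda\circ S$ with $z_0=S(x)$. Put $\rho=\frac12|\mathbf B_{(S-S(x))_+}|^2$, which is independent of $X$. Under $\PP_x$ we then have
\begin{equation}\label{eq:RK}
Z:=\ell_{\tau_o}+\rho\overset{d}{=}|\gamma|^2,\qquad\EE\,\pi(\rho)\le\pi(S_+)\le1.
\end{equation}

\begin{proposition}\label{prop:comp}
Let $t>0$, $c>2$, and let $\cB\subset L^1_+$ be a Borel set. Suppose that
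\begin{enumerate}
\item[(a)] $\Gamma$ is an event determined by $(X_s)_{s\le t}$, on which every $Y\ge\ell_t$ with $\pi(Y)\le t+c$ belongs to $\cB$;
\item[(b)] $N$ is an event outside which $|\gamma|^2\notin\cB$, and $|\gamma|^2+(\eta+z)^2\notin\cB$ for all $z\in[0,\sqrt{t+c}]$.
\end{enumerate}
Then $(1-2/c)\,\PP_x(\Gamma)\le\PP(N)$.
\end{proposition}

\begin{proof}
Write $\tau=\tau_o$, $\ell'_s=\ell_{\tau+s}-\ell_\tau$ and $T=t+c-\pi(Z)$. Take $\beta$ independent of $(X,\rho)$. By the strong Markov property, $\ell'$ is independent of $(Z,\beta)$ and has the law of $\ell$ under $\PP_o$. Define
$$\Gamma'=\{Z\in\cB\}\cup\big\{\|\beta\|_2^2<T,\ Z+\beta^2+\ell'_{T-\|\beta\|_2^2}\in\cB\big\}.$$

We first bound $\PP_x(\Gamma')$ from below. Let $R=\pi(\rho)+\|\beta\|_2^2$ if $\tau\le t$, and $R=\pi(\rho)+\tau-t$ if $\tau>t$. By \eqref{eq:H}, \eqref{eq:means}, \eqref{eq:RK} and the Markov property, the conditional mean of $R$ given $(X_s)_{s\le t}$ is at most $2$. Hence $\PP_x(\Gamma,R<c)\ge(1-2/c)\PP_x(\Gamma)$.

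Suppose that $\Gamma$ occurs and $R<c$. If $\tau>t$, then $Z\ge\ell_t$ and $\pi(Z)=t+R$, so $Z\in\cB$ by (a). If $\tau\le t$, then $T-\|\beta\|_2^2>t-\tau\ge0$, and
$$Z+\beta^2+\ell'_{T-\|\beta\|_2^2}=\rho+\beta^2+\ell_{t+c-R}.$$
This function dominates $\ell_t$ and has integral $t+c$, so it belongs to $\cB$ by (a). In both cases $\Gamma'$ occurs. Thus $\PP_x(\Gamma')\ge(1-2/c)\PP_x(\Gamma)$.

For the upper bound, condition on $Z$. When $Z\notin\cB$ and $T>0$, apply \eqref{eq:dom} with $\nu=\delta_o$ to the set $\{Y:Z+Y\in\cB\}$. This gives
$$\PP_x(\Gamma')\le\PP_x(Z\in\cB)+\PP_x\big(Z\notin\cB,\ W<T,\ Z+\psi_T^2\in\cB\big),$$
with $\eta$ independent of $Z$. By \eqref{eq:RK} we may replace $Z$ by $|\gamma|^2$ on the right, including in the definition of $T$. The two events are disjoint, and by (b) both are then contained in $N$.
\end{proof}

We also need the classical comparison between the total variation and Hellinger distances. If $\psi\in L^2(\pi)$ and $T=\|\psi\|_2^2$, the Cauchy--Schwarz inequality gives
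\begin{equation}\label{eq:lecam}
\tfrac12\|\psi^2-T\|_1\le\tfrac12\|\psi-\sqrt T\|_2\|\psi+\sqrt T\|_2=\sqrt T\,\sd_\pi(\psi).
\end{equation}

\subsection{Proof of Theorem \ref{thm:unb}}
For $Y\in L^1_+$ let
$$d(Y)=\inf\big\{\|\sqrt Y-h\|_2:h\in\cD,\ \cE(h)\le r^2\big\}.$$
Then $|d(Y)-d(Y')|\le\|Y-Y'\|_1^{1/2}$. So condition (a) of Proposition \ref{prop:comp} holds with $c=4$, $\cB=\{d>\sqrt3\}$ and $\Gamma=\{d(\ell_t)\ge4\}$.

Let $\mathcal K$ be the set of $\mathbf h=(h_1,h_2,h_3)\in\cD^3$ with $\sum_j\cE(h_j)\le r^2$. Let $N$ be the event that the $L^2$ distance from $\Xi$ to $\mathcal K$ exceeds $\sqrt3$. The Euclidean norm is $1$-Lipschitz. Hence, for $\mathbf h\in\mathcal K$ and a constant $z$, the function $h=|(h_1,h_2,h_3+z)|$ satisfies
$$\cE(h)\le r^2,\qquad\big\|\sqrt{|\gamma|^2+(\eta+z)^2}-h\big\|_2\le\|\Xi-\mathbf h\|_2.$$
The same holds with the third coordinate omitted. This verifies condition (b).

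By \eqref{eq:means}, $\EE\|\Xi\|_2^2\le3/2$, so $\PP(\|\Xi\|_2\le\sqrt3)\ge1/2$. The field $\Xi$ is a linear function of a sequence of independent standard normal variables. Shifting that sequence by a vector of $\ell^2$-norm at most $\sqrt2r$ adds an element of $\mathcal K$ to $\Xi$.

The Gaussian isoperimetric inequality \citep{Bor75} states that if a set of sequences has probability at least $1/2$, then its enlargement by the $\ell^2$-ball of radius $s$ has probability at least $\PP(\xi\le s)$. Therefore $\PP(N)\le\PP(\xi>\sqrt2r)=\frac12\erfc(r)$. Proposition \ref{prop:comp} gives $\PP_x(\Gamma)\le\erfc(r)$, which proves \eqref{eq:dec}.

Now assume \eqref{eq:dec}, and put $g=\sqrt{\ell_t/t}$ and $\theta=\pi(g)$. Then $\|g\|_2=1$, and the Poincar\'e inequality $\sd_\pi(h)^2\le\cE(h)/\lambda_1$ gives
$$\sqrt{1-\theta^2}=\sd_\pi(g)\le\delta.$$
By \eqref{eq:lecam}, $\|L_t-\pi\|_{TV}\le\delta$. For $f\in L^2(\pi)$, expanding the right side verifies the identity
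$$\theta\big(L_t(f)-\pi(f)\big)=\pi\big((f-\pi(f))(g-\theta)\big)-\pi\big((f-L_t(f))\,g\,(1-\theta g)\big).$$
Since $\|g-\theta\|_2=\|1-\theta g\|_2=\sqrt{1-\theta^2}$, the Cauchy--Schwarz inequality gives \eqref{eq:self}. This deterministic relation between means, variances and the Hellinger distance is known; see \cite{Nis20}.

Finally, if $f\ge0$, the inequality $g^2\ge\theta^2+2\theta(g-\theta)$ gives
$$L_t(f)\ge\theta^2\pi(f)+2\theta\,\pi\big((f-\pi(f))(g-\theta)\big)\ge(1-\delta^2)\pi(f)-2\delta\sd_\pi(f),$$
which is \eqref{eq:one}.\qed

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Part (1).} We use the following theorem of \cite{SB03}. If $c_i\ge0$ and $\sum c_i\le1$, then
$$\PP\Big(\sum_ic_i\xi_i^2\ge z\Big)\le\PP(\xi^2\ge z)\qquad\text{for }z\ge2.$$
They prove this for finite sums with $\sum c_i=1$ and all $z>1.5364\ldots$; the form above follows by monotone convergence. We apply it to $2W$ and $\|\beta\|_2^2$. Since $e^w\erfc\sqrt w$ is decreasing and $\erfc(1)=0.1572\ldots$, we obtain
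\begin{equation}\label{eq:SB}
\PP(W<1)\ge0.84,\qquad\PP(\|\beta\|_2^2<2)\ge0.84,\qquad\PP(W\ge w)\le0.43e^{-w}\ \ (w\ge1).
\end{equation}
For $\frac12\le w\le1$, Markov's inequality gives $\PP(W\ge w)\le1/(2w)\le e^{1/2-w}$. Hence
\begin{equation}\label{eq:W}
\PP(W\ge w)\le e^{1/2-w}\qquad\text{for all real }w.
\end{equation}

Let $(\nu,\zeta)$ be as in Proposition \ref{prop:iso}, let $c>0$, and put $T=t+c$ and $\kappa=\varepsilon(2-\varepsilon)<1$. Suppose that $\|L_t-\pi\|_{TV}\ge\varepsilon$ and $\|\zeta\|_2^2<c$. The set $A=\{\ell_t>t\}$ satisfies $L_t(A)-\pi(A)\ge\varepsilon$, so $\pi(A)\le1-\varepsilon$. The function $Y=\zeta^2+\ell_{T-\|\zeta\|_2^2}$ dominates $\ell_t$ and has integral $T$. Therefore
$$\tfrac12\|Y-T\|_1\ge\pi\big(\1_A(Y-T)\big)\ge t\varepsilon-c\pi(A)\ge T\varepsilon-c.$$
On the other hand, if $\frac12\|\psi_T^2-T\|_1\ge T\varepsilon-c$, then $\sqrt{TW}\ge T\varepsilon-c$ by \eqref{eq:lecam}, and so
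$$W\ge2\varepsilon\sqrt{TW}-T\varepsilon^2\ge t\varepsilon^2-\kappa c.$$
By \eqref{eq:dom} and the independence of $X$ and $\zeta$,
\begin{equation}\label{eq:key}
\PP_\nu\big(\|L_t-\pi\|_{TV}\ge\varepsilon\big)\,\PP\big(\|\zeta\|_2^2<c\big)\le\PP\big(W\ge t\varepsilon^2-\kappa c\big).
\end{equation}

To prove \eqref{eq:tvpi}, put $w=t\varepsilon^2$. If $w\ge2$, take $\nu=\pi$ and $c=1$. Then \eqref{eq:key} and \eqref{eq:SB} bound the probability by $(0.43e/0.84)e^{-w}\le2e^{-w}$. If $w\le\log2$ there is nothing to prove. For the remaining range we use
$$\EE_\pi\big[t\|L_t-\pi\|_{TV}^2\big]\le\frac1{4t}\EE_\pi\|\ell_t-t\|_2^2=\frac1{4t}\sum_i\EE_\pi\Big(\int_0^te_i(X_s)\,ds\Big)^2\le\frac1{4t}\sum_i\frac{2t}{\lambda_i}=\frac12.$$
Markov's inequality bounds the probability by $1/(2w)$. This is at most $2e^{-w}$, because $e^w\le4w$ on $[\log2,2]$.

To prove \eqref{eq:tvx}, first take $\nu=\delta_o$ and $c=2$ in \eqref{eq:key}. Since $\sqrt e/0.84<2$ and $\kappa\le2\varepsilon$, the bounds \eqref{eq:SB} and \eqref{eq:W} give
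\begin{equation}\label{eq:o}
\PP_o\big(\|L_t-\pi\|_{TV}\ge\varepsilon\big)\le2e^{4\varepsilon}e^{-t\varepsilon^2}.
\end{equation}
Now start from $x$ and condition on the path up to $\tau_o=s$. Suppose $s<t\varepsilon$. By the triangle inequality, $\|L_t-\pi\|_{TV}\ge\varepsilon$ forces the normalized occupation measure of $(X_v)_{s\le v\le t}$ to be at distance at least $\varepsilon'=(t\varepsilon-s)/(t-s)\in(0,\varepsilon]$ from $\pi$. Moreover,
$$(t-s)(\varepsilon')^2\ge(t-s)(2\varepsilon\varepsilon'-\varepsilon^2)=t\varepsilon^2-\kappa s.$$
By \eqref{eq:o} and the strong Markov property, the conditional probability is at most $2e^{4\varepsilon}e^{-t\varepsilon^2+\kappa s}$. If $s\ge t\varepsilon$, this quantity exceeds $1$ and the bound is trivial.

Kac's moment formula and \eqref{eq:H} give $\EE_x[\tau_o^n]\le n!$. Hence $\EE_x[e^{\kappa\tau_o}]\le(1-\kappa)^{-1}=(1-\varepsilon)^{-2}$, and \eqref{eq:tvx} follows.

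For optimality, consider the reflecting diffusion on $[0,1]$ with $\pi(dx)=dx$ and $dS=s_n(x)\,dx$. Here $s_n$ are smooth positive probability densities on $[0,1]$ converging weakly to $\delta_{1/2}$. Each of these diffusions is uniformly ergodic, and $t_{av}\to1/4$ by \eqref{eq:tav}. For $f=\1_{[0,1/2]}$ we have $d(Q^\sharp f)/dS=-\frac12\min(x,1-x)$. The asymptotic variance of $f$ is therefore
$$v_n=2\cE(Q^\sharp f)=\frac12\int_0^1\min(x,1-x)^2s_n(x)\,dx\longrightarrow\frac18.$$
Suppose that \eqref{eq:tvpi} or \eqref{eq:tvx} held for this one set, with the exponent multiplied by $K$ and the prefactor by $C$. Take $\varepsilon=z/\sqrt t$ and let $t\to\infty$. The central limit theorem \citep{Bha82} gives $\PP(\sqrt{v_n}\,\xi\ge z)\le2Ce^{-Kz^2/t_{av}}$ for all $z>0$. Letting $z\to\infty$ yields $K\le t_{av}/(2v_n)$, and this ratio tends to $1$.

\smallskip
\emph{Part (2).} If $\|h\|_2=1$ and $0\le f\le1$, then \eqref{eq:lecam} and the Poincar\'e inequality give
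$$\pi(fh^2)-\pi(f)\le\sd_\pi(h)\le\sqrt{\cE(h)/\lambda_1}.$$
Hence $J_\cG(\varepsilon)\ge\lambda_1\varepsilon^2$.

Let $0\le r<\sqrt{tJ_\cG(\varepsilon)}$, and suppose that \eqref{eq:dec} holds. Put $g=\sqrt{\ell_t/t}$, and let $h_0=h/\max(\sqrt t,\|h\|_2)$ be the projection of $h/\sqrt t$ onto the unit ball of $L^2(\pi)$. Since $g$ lies in this ball, $\|g-h_0\|_2\le4/\sqrt t$.

The function $h_1=(h_0^2+1-\|h_0\|_2^2)^{1/2}$ satisfies $\|h_1\|_2=1$ and $\cE(h_1)\le\cE(h_0)\le r^2/t<J_\cG(\varepsilon)$. Thus $\pi(fh_1^2)-\pi(f)<\varepsilon$ for every $f\in\cG$. Also, since $h_1^2\ge h_0^2$,
$$L_t(f)-\pi(fh_1^2)\le\|g^2-h_0^2\|_1\le2\|g-h_0\|_2\le8/\sqrt t.$$
So $D_t(\cG)\le\varepsilon+8/\sqrt t$ with probability at least $1-\erfc(r)$. Letting $r\uparrow\sqrt{tJ_\cG(\varepsilon)}$ proves \eqref{eq:rate}.

\smallskip
\emph{Part (3).} Write $\bar f=f-\pi(f)$, so that $|\bar f|\le1$. We apply Proposition \ref{prop:comp} with $c=2y$ and
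\begin{gather*}
\Gamma=\big\{tD_t(\cG)>v\sqrt{t+c}+2c\big\},\qquad\cB=\Big\{Y:\sup_{f\in\cG}\pi(\bar fY)>v\sqrt{t+c}+c\Big\},\\
N=\Big\{\sup_{f\in\cG}\mathbb G_f>v\Big\}\cup\big\{\|\Xi\|_2^2>c\big\}.
\end{gather*}
Condition (a) holds because the functions $Y$ in question satisfy $\|Y-\ell_t\|_1\le c$. Condition (b) holds because $\pi(\bar f|\gamma|^2)\le\|\Xi\|_2^2$ and
$$\pi\big(\bar f(|\gamma|^2+(\eta+z)^2)\big)=\pi(\bar f|\Xi|^2)+z\mathbb G_f\le\|\Xi\|_2^2+z\mathbb G_f.$$
By \eqref{eq:means}, $\|\Xi\|_2^2$ is a sum of three independent variables, each distributed as some $\sum c_i\xi_i^2$ with $c_i\ge0$ and $\sum c_i\le1/2$. Jensen's inequality gives
$$\EE e^{\|\Xi\|_2^2/2}\le\big(\EE e^{\xi^2/4}\big)^3=2^{3/2}<3.$$
Hence $\PP(\|\Xi\|_2^2>2y)\le3e^{-y}$, and \eqref{eq:gauss} follows.\qed

\subsection{Proof of Corollary \ref{cor:J}}
The eigenvalues are $\lambda_i=\frac{\sigma^2}2i(i-1+2b/\sigma^2)$. So $\lambda_1=b$, and Proposition \ref{prop:tav} gives the value of $t_{av}$. The last assertion is the bound $\|L_t-\pi\|_{TV}\le\delta$ of Theorem \ref{thm:unb} with $r=\varepsilon\sqrt{bt}$; it is trivial when $\delta\ge1$.\qed

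\subsection{Proof of Corollary \ref{cor:O}}
Here $\lambda_i=i(i+1)/2$, so $\lambda_1=1$ and $t_{av}=2$. Under the stationary law, $(1+\sin x)/2$ is uniform on $(0,1)$. For $p<1/2$ it follows that
$$\pi(f_p)=\frac1{1-p},\qquad\sd_\pi(f_p)^2=\frac1{1-2p}-\frac1{(1-p)^2}=\frac{p^2}{(1-p)^2(1-2p)}.$$
Substituting these values into \eqref{eq:self} completes the proof.\qed

\begin{thebibliography}{99}
\small

\bibitem[Aeckerle-Willems and Strauch(2021)]{AS21}
C. Aeckerle-Willems and C. Strauch. Concentration of scalar ergodic diffusions and some statistical implications. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 57, 2021. arXiv:1807.11331.

\bibitem[Bauerschmidt et al.(2021)]{BHS21}
R. Bauerschmidt, T. Helmuth and A. Swan. The geometry of random walk isomorphism theorems. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 57, 2021. arXiv:1904.01532.

\bibitem[Bhattacharya(1982)]{Bha82}
R. N. Bhattacharya. On the functional central limit theorem and the law of the iterated logarithm for Markov processes. \emph{Z. Wahrsch. Verw. Gebiete} 60:185--201, 1982.

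\bibitem[Borell(1975)]{Bor75}
C. Borell. The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30:207--216, 1975.

\bibitem[Borodin and Salminen(2002)]{BS02}
A. N. Borodin and P. Salminen. \emph{Handbook of Brownian Motion: Facts and Formulae}, 2nd ed. Birkh\"auser, 2002.

\bibitem[Brydges et al.(2007)]{BHK07}
D. Brydges, R. van der Hofstad and W. K\"onig. Joint density for the local times of continuous-time Markov chains. \emph{Ann. Probab.} 35:1307--1332, 2007.

\bibitem[Chen and Fukushima(2012)]{CF12}
Z.-Q. Chen and M. Fukushima. \emph{Symmetric Markov Processes, Time Change, and Boundary Theory}. Princeton University Press, 2012.

\bibitem[Cheng and Mao(2015)]{CM15}
L.-J. Cheng and Y.-H. Mao. Eigentime identity for one-dimensional diffusion processes. \emph{J. Appl. Probab.} 52:224--237, 2015.

\bibitem[Choi and Li(2019)]{CL19}
M. C. H. Choi and E. Li. A Hoeffding's inequality for uniformly ergodic diffusion process. \emph{Statist. Probab. Lett.} 150, 2019. arXiv:1903.10125.

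\bibitem[Ding et al.(2012)]{DLP12}
J. Ding, J. R. Lee and Y. Peres. Cover times, blanket times, and majorizing measures. \emph{Ann. of Math.} 175:1409--1471, 2012.

\bibitem[Dynkin(1984)]{Dyn84}
E. B. Dynkin. Gaussian and non-Gaussian random fields associated with Markov processes. \emph{J. Funct. Anal.} 55:344--376, 1984.

\bibitem[Eisenbaum et al.(2000)]{EKMRS00}
N. Eisenbaum, H. Kaspi, M. B. Marcus, J. Rosen and Z. Shi. A Ray--Knight theorem for symmetric Markov processes. \emph{Ann. Probab.} 28:1781--1796, 2000.

\bibitem[Gao et al.(2014)]{GGW14}
F. Gao, A. Guillin and L. Wu. Bernstein-type concentration inequalities for symmetric Markov processes. \emph{Theory Probab. Appl.} 58, 2014. arXiv:1002.2163.

\bibitem[Glynn and Ormoneit(2002)]{GO02}
P. W. Glynn and D. Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statist. Probab. Lett.} 56:143--146, 2002.

\bibitem[Guillin et al.(2009)]{GLWY09}
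A. Guillin, C. L\'eonard, L. Wu and N. Yao. Transportation-information inequalities for Markov processes. \emph{Probab. Theory Related Fields} 144:669--695, 2009.

\bibitem[Hoeffding(1963)]{H63}
W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58:13--30, 1963.

\bibitem[Hu and Simchi-Levi(2026)]{HS26}
H. Hu and D. Simchi-Levi. Simultaneous pointwise majorization for mixed tail processes with applications in Gaussian chaos and ergodic diffusions. arXiv:2609.01576, 2026.

\bibitem[Lezaud(2001)]{Lez01}
P. Lezaud. Chernoff and Berry--Ess\'een inequalities for Markov processes. \emph{ESAIM Probab. Stat.} 5:183--201, 2001.

\bibitem[Liu and Liu(2021)]{LL21}
Y. Liu and J. Liu. Hoeffding's inequality for Markov processes via solution of Poisson's equation. \emph{Front. Math. China} 16, 2021.

\bibitem[Liu et al.(2024)]{LLZ24}
J. Liu, Y. Liu and L. Zhou. Hoeffding's inequality for continuous-time Markov chains. arXiv:2404.14888, 2024.

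\bibitem[Marcus and Rosen(2006)]{MR06}
M. B. Marcus and J. Rosen. \emph{Markov Processes, Gaussian Processes, and Local Times}. Cambridge University Press, 2006.

\bibitem[Massart(1990)]{Mas90}
P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18:1269--1283, 1990.

\bibitem[Nishiyama(2020)]{Nis20}
T. Nishiyama. A tight lower bound for the Hellinger distance with given means and variances. arXiv preprint, 2020.

\bibitem[Paulin(2015)]{Pau15}
D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.} 20(79):1--32, 2015.

\bibitem[Sz\'ekely and Bakirov(2003)]{SB03}
G. J. Sz\'ekely and N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. \emph{Probab. Theory Related Fields} 126:184--202, 2003.

\bibitem[van der Vaart and van Zanten(2005)]{VZ05}
A. van der Vaart and H. van Zanten. Donsker theorems for diffusions: necessary and sufficient conditions. \emph{Ann. Probab.} 33:1422--1451, 2005.

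\bibitem[Wu(2000)]{Wu00}
L. Wu. A deviation inequality for non-reversible Markov processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36:435--445, 2000.

\bibitem[Zhu(2026)]{Zhu26}
J.-X. Zhu. Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444, 2026.

\end{thebibliography}
\end{document}
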